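# Submodular Function Minimization with Sparse Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel complexity of minimizing a submodular function $f:2^V\to\mathbb R$ on $n$ elements whose minimizer may be dense but has a short boundary. We are given a connected graph on $V$, otherwise unrelated to $f$, and some minimizer cuts at most $k$ of its edges. We give a deterministic polynomial-time algorithm that finds an $\epsilon$-approximate minimizer in $\widetilde O(k^6\log(2+|f|/\epsilon))$ rounds of evaluation queries, where $|f|=\max_S|f(S)|$. If computation between rounds is unrestricted, we find an exact minimizer in $O(k^3\log(2k)\log n)$ rounds, whatever the values of $f$. Both algorithms make polynomially many queries per round.

A $k$-sparse set cuts at most $2k$ edges of a path, so these results extend the low-depth algorithm of Graur, Jiang, and Sidford for sparse minimizers. The exact algorithm also applies whenever a minimizer and its complement are each a union of $k$ sets from a known dictionary of polynomial size. The polynomial-time algorithm rests on a fractional uncrossing inequality for laminar families that loses no factor in the depth of the family.

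## 1 Introduction

In submodular function minimization (SFM) we have an evaluation oracle for a submodular function $f:2^V\to\mathbb R$, where $|V|=n$. The goal is to find a set of value $f^*=\min_S f(S)$, or an *$\epsilon$-approximate minimizer*, which is a set of value at most $f^*+\epsilon$. A parallel algorithm submits its queries in rounds, and its *depth* is the number of rounds. With polynomially many queries, exact SFM needs depth $\Omega(n/\log n)$ [CGJS22].

Graur, Jiang, and Sidford [GJS23] showed that this barrier disappears when the minimizer is small. If some minimizer has at most $k$ elements, then depth $\widetilde O(k^7\log(|f|/\epsilon))$ suffices. (The notation $\widetilde O$ hides factors polylogarithmic in $n$.) One of their motivations is the role of sparsity in signal processing.

Many signals, however, become sparse only after taking differences, and the same is true of sets. A segmentation of a time series may contain half of the points and have three change points. A minimizer may differ from a predicted set in a few elements while both sets are large. This suggests the following question.

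> *Does low-depth SFM need a small minimizer, or is a small boundary enough?*

For a connected graph $G$ on $V$, the *boundary* of $S\subseteq V$ is the number of edges of $G$ with exactly one endpoint in $S$. The graph is known to the algorithm and describes only the minimizer. In particular, $f$ need not be a cut function and may couple any elements of $V$. We show that a small boundary is enough.

### 1.1 Challenges

In linear problems, sparse differences reduce to ordinary sparsity by a change of variables. Such changes destroy submodularity. Even $S\mapsto f(S\triangle P)$ fails to be submodular when $f$ is the cut function of one edge leaving $P$.

The algorithm of [GJS23] also counts elements at two essential points. It truncates subgradients, which is safe because the minimizer has only $k$ coordinates. It measures progress by precedence constraints, of which an element of the minimizer can acquire at most $k$. Neither argument applies when the minimizer is an interval of length $n/2$.

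### 1.2 Our Results

Throughout, $n\ge2$, $k\ge1$, $f(\emptyset)=0$, and $M=2+n|f|/\epsilon$. Statements about running time assume rational function values and allow polynomial dependence on their bit length.

**Polynomial time.** Our first result replaces size by boundary.

**Theorem 1.1.** *Suppose that $f$ has a minimizer of boundary at most $k$ in a given connected graph. A deterministic algorithm finds an $\epsilon$-approximate minimizer in depth $O(k^6\log^7 n\cdot\log M)$, with $O(n^3)$ queries per round and running time $\mathrm{poly}(n,\log M)$.*

**Exact minimization.** Our second result removes the dependence on $M$ and allows more general shapes, at the price of unrestricted computation. A *dictionary* is a family $\mathcal D$ of subsets of $V$ that contains $\emptyset$. A set $T$ is *$k$-covered* by $\mathcal D$ if both $T$ and $V\setminus T$ are unions of at most $k$ members of $\mathcal D$. The members may overlap.

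**Theorem 1.2.** *Let $\mathcal F$ be a given nonempty family of sets, each $k$-covered by a given dictionary $\mathcal D$. For every submodular $f$, a deterministic algorithm finds a set $S\subseteq V$ with*
$$f(S)\le\min_{T\in\mathcal F}f(T)$$
*in depth $O(k^2\log(2k)\log(2|\mathcal F|))$, with $\mathrm{poly}(n,|\mathcal D|)$ queries per round. Its computation between rounds is unrestricted.*

No promise on $f$ is needed here, and $S$ need not belong to $\mathcal F$. If $\mathcal F$ contains a minimizer, then $S$ is an exact minimizer.

**Corollary 1.3.** *With unrestricted computation and $\mathrm{poly}(n)$ queries per round, depth $O(k^3\log(2k)\log n)$ suffices to find a set at least as good as every set in any one of the following families:*

1. *the sets of boundary at most $k$ in a given connected graph;*
2. *the sets within Hamming distance $k$ of a given set;*
3. *for a given point set $V\subset\mathbb R^2$, the sets $V\cap Q$, where $Q$ is a simple polygon with at most $k$ sides and no point of $V$ on its perimeter.*

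*If the first or second family contains a minimizer, the bounds of Theorem 1.1 also hold.*

The theorems also give depth polynomial in $d$ and $\log m$ for finding the smallest entry of a $d$-dimensional Monge array of side $m$ (Corollary 7.1).

| Algorithm | Assumption | Depth | Output | Computation |
|---|---|---|---|---|
| [LSW15] | none | $O(n\log M)$ | $\epsilon$-approximate | polynomial |
| [J22] | none | $O(n\log n)$ | exact | exponential |
| [GJS23] | minimizer of size $\le k$ | $\widetilde O(k^7\log M)$ | $\epsilon$-approximate | polynomial |
| Theorem 1.1 | minimizer of boundary $\le k$ | $\widetilde O(k^6\log M)$ | $\epsilon$-approximate | polynomial |
| Corollary 1.3 | minimizer of boundary $\le k$ | $\widetilde O(k^3)$ | exact | unrestricted |

Every set has boundary less than $n$ in a path. Hence, by [CGJS22], the exponent of $k$ in Corollary 1.3(1) cannot be made smaller than one.

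Our algorithms make more queries than those of [GJS23], and we do not extend their nearly linear query bound. We also leave open whether a depth bound independent of $M$ is attainable in polynomial time, and whether depth $\mathrm{poly}(\log|\mathcal F|,\log n)$ is attainable for every family $\mathcal F$.

### 1.3 Related Work

**Parallel and sparse SFM.** Polynomial depth lower bounds appear in [CCK21, CGJS22]. For integer-valued $f$, depth $\widetilde O(n^{1/3}|f|^{2/3})$ is attainable [CGJS23]. Pseudo-polynomial algorithms for sparse minimizers were given in [CLSW17, ALS20]. The closest work to ours is [GJS23], from which we take two ideas: solving many conditioned problems in parallel, and truncating the vectors given to a first-order method. To our knowledge, no depth bound in terms of the minimizer's boundary was previously known.

**Approximation by cuts.** Devanur, Dughmi, Schwartz, Sharma, and Singh [DDSSS13] approximate a nonnegative submodular function that vanishes on $\emptyset$ and $V$ by a directed cut function, within a factor $n^2/4$. The capacity of their arc $(p,q)$ is the least value of a set containing $p$ and avoiding $q$. Axiotis et al. [AKMSV21] use this construction for decomposable SFM. Our Lemma 4.1 is the uncrossing argument of [DDSSS13] with blocks in place of elements. Lemma 4.2 is a fractional extension that allows blocks of all sizes at once.

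**Predictions and arrays.** Sakaue and Oki [SO22] bound the number of descent steps for L-convex minimization by the $\ell_\infty$ error of a prediction. A step is in general an SFM problem, so this does not address Corollary 1.3(2). Aggarwal and Park [AP88] search multidimensional Monge arrays by a recursion that loses a logarithmic factor per dimension.

### 1.4 Paper Organization

Section 2 outlines the approach and Section 3 gives preliminaries. Section 4 proves the two uncrossing inequalities. Sections 5 and 6 prove Theorems 1.1 and 1.2, and Section 7 derives the applications.

## 2 Our Approach

### 2.1 Framework

A *box* is a pair $(I,J)$ of disjoint sets. A set *fits* the box if it contains $I$ and avoids $J$. Suppose that a minimizer $S^*$ is a union of $k$ blocks $I_i$ and its complement is a union of $k$ blocks $J_j$. Then $S^*$ fits the $k^2$ boxes $(I_i,J_j)$. We do not know these boxes, but there are only polynomially many boxes to try.

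For each box we look for a *witness*, a set of low value that fits it. Witnesses for the boxes of any set $T$ can be combined by unions and intersections to produce $T$. Submodularity then bounds $f(T)-f^*$ by the sum of the witnesses' errors.

### 2.2 Polynomial-Time Algorithm

Suppose that all boxes of $S^*$ have witnesses of error at most $L$. We retain the boxes with good witnesses and form a polytope with one variable for each. The minimizer is an integer point of this polytope with small $\ell_1$ norm, so sparsity reappears in the space of boxes.

Fractional uncrossing shows that the Lovász extension exceeds $f^*$ by at most $\mathrm{poly}(k,\log n)\cdot L$ on the whole polytope. Its subgradients can still be very large. We therefore use linear programming duality to replace each subgradient by a nonnegative slack vector, which can be truncated safely. A first-order method, run in parallel for every box, then halves $L$.

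### 2.3 Exact Algorithm

Here we maintain a list of surviving candidates and remove a $1/\mathrm{poly}(k)$ fraction every three rounds. For each box we compute subgradients at averages of sampled candidates that use the box. Either one of these subgradients eliminates many candidates, or we obtain a witness much better than those candidates. By uncrossing, the second outcome cannot occur for all boxes of a candidate. Each candidate is measured against its own value, which removes the dependence on $M$.

## 3 Preliminaries

### 3.1 Notation

We write $\mathbf 1_S$ for the indicator vector of $S$, and $g(S)=\sum_{p\in S}g_p$. A family of nonempty sets is *laminar* if any two members are nested or disjoint. We always include the ground set and the singletons. The *children* of a member with at least two elements are the maximal members properly contained in it, and they partition it.

Given an ordering of $V$, a *breakpoint* of $S$ is a consecutive pair of elements with exactly one in $S$.

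**Claim 3.1.** *A connected graph has an ordering, computable in polynomial time, in which every set of boundary at most $k$ has at most $2k$ breakpoints.*

*Proof.* Walk around a spanning tree, traversing each edge twice, and order the vertices by first visit. Between the two vertices of a breakpoint, the walk traverses an edge leaving or entering the set. $\square$

### 3.2 Submodular Functions and the Lovász Extension

We use the following standard facts [E70, L83]. The base polytope of $f$ is
$$B(f)=\{y: y(S)\le f(S)\text{ for all }S,\ y(V)=f(V)\}.$$
For $x\in[0,1]^V$, the Lovász extension satisfies
$$\hat f(x)=\int_0^1 f(\{p:x_p>\tau\})\,d\tau=\max_{g\in B(f)}g\cdot x .$$
Sorting $x$ and querying the prefixes yields a maximizer $g_x\in B(f)$ in one round of $n$ queries. These prefixes include the *threshold sets* $\{p:x_p>\tau\}$ for $0\le\tau<1$. The best threshold set has value at most $\hat f(x)$. If $x=1$ on $I$ and $x=0$ on $J$, then every threshold set fits $(I,J)$.

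Suppose that a submodular function $F$ vanishes on both the empty set and its ground set. Then the formula $\hat F(x)=\int_{\mathbb R}F(\{p:x_p>\tau\})\,d\tau$ extends $\hat F$ to all real vectors. This extension is subadditive, positively homogeneous, and unchanged by adding a constant to every coordinate.

Finally, write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$ coordinatewise. Edmonds' theorem states that some $y\in B(f)$ satisfies $y^-(V)=-f^*$.

## 4 Our Framework

### 4.1 Uncrossing Witnesses

**Lemma 4.1.** *Let $A=A_1\cup\dots\cup A_u$ and $B=B_1\cup\dots\cup B_v$ be disjoint, where $u,v\ge1$, and let $S_{ij}$ fit $(A_i,B_j)$. Then $S=\bigcup_i\bigcap_jS_{ij}$ fits $(A,B)$. Moreover, there are $uv-1$ sets, called by-products and determined by the $S_{ij}$ alone, with the following property. If $f$ is submodular and every by-product has value at least $b$, then*
$$f(S)-b\le\sum_{i,j}\big(f(S_{ij})-b\big).$$

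*Proof.* Each $\bigcap_jS_{ij}$ contains $A_i$ and avoids $B$, so $S$ fits $(A,B)$.

Evaluate the expression for $S$ by $uv-1$ binary operations. An operation on $X$ and $Y$ returns one of $X\cap Y$ and $X\cup Y$. Call the other its by-product. If the by-product has value at least $b$, then by submodularity the returned set $Z$ satisfies
$$f(Z)-b\le(f(X)-b)+(f(Y)-b).$$
Induction over the expression completes the proof. $\square$

### 4.2 Fractional Uncrossing

Let $F:2^U\to\mathbb R_{\ge0}$ be submodular with $F(\emptyset)=F(U)=0$. For disjoint $A,B\subseteq U$, put
$$\kappa(A,B)=\min\{F(S):S\text{ fits }(A,B)\}.$$
Then $\kappa(A,B)=0$ if $A$ or $B$ is empty. Lemma 4.1 with $b=0$ gives
$$\kappa\Big(\bigcup_iA_i,\bigcup_jB_j\Big)\le\sum_{i,j}\kappa(A_i,B_j).\tag{1}$$

**Lemma 4.2 (Fractional uncrossing).** *Let $\mathcal L$ be a laminar family on $U$, and assign a weight $w_{IJ}\ge0$ to each ordered pair of disjoint members of $\mathcal L$. If $x\in\mathbb R^U$ satisfies*
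$$x_p-x_q\le\sum_{I\ni p,\ J\ni q}w_{IJ}\qquad\text{for all }p,q\in U,$$
*then $\hat F(x)\le\sum_{I,J}w_{IJ}\,\kappa(I,J)$.*

*Proof.* In this proof, a box is a pair of disjoint members of $\mathcal L$. Let $I,J\in\mathcal L$ be equal or disjoint. A box $(I',J')$ is *inside* $(I,J)$ if $I'\subseteq I$ and $J'\subseteq J$. Suppose that $\alpha\in\mathbb R^I$ and $\beta\in\mathbb R^J$ satisfy
$$\alpha_p-\beta_q\le\sum_{\substack{(I',J')\text{ inside }(I,J)\\ p\in I',\ q\in J'}}w_{I'J'}\qquad\text{for all }p\in I,\ q\in J.\tag{2}$$
Define
$$\Phi_{IJ}(\alpha,\beta)=\int_{\mathbb R}\kappa\big(\{p\in I:\alpha_p>\tau\},\{q\in J:\beta_q\le\tau\}\big)\,d\tau .$$
The two arguments of $\kappa$ are disjoint even when $I=J$, since (2) then gives $\alpha_p\le\beta_p$. We prove by induction on $|I|+|J|$ that
$$\Phi_{IJ}(\alpha,\beta)\le\sum_{(I',J')\text{ inside }(I,J)}w_{I'J'}\,\kappa(I',J').\tag{3}$$
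The lemma is the case $I=J=U$ and $\alpha=\beta=x$.

**Removing the spanning boxes.** Call a box $(I',J')$ inside $(I,J)$ *spanning* if $I'=I$ or $J'=J$. If $I=J$, there are no spanning boxes, and we set $(\alpha',\beta')=(\alpha,\beta)$.

Otherwise $I$ and $J$ are disjoint, and we consider the function
$$\rho(Z)=\kappa(Z\cap I,\ J\setminus Z)\qquad\text{for }Z\subseteq I\cup J.$$
If $S$ and $S'$ attain $\rho(Z)$ and $\rho(Z')$, then $S\cup S'$ is feasible for $\rho(Z\cup Z')$ and $S\cap S'$ is feasible for $\rho(Z\cap Z')$. Thus $\rho$ is submodular. It vanishes on $\emptyset$ and $I\cup J$, and its Lovász extension is $\Phi_{IJ}$, now regarded as defined on all vectors. In particular, $\Phi_{IJ}$ is subadditive and positively homogeneous, with
$$\Phi_{IJ}(\mathbf 1_{I'},0)=\kappa(I',J),\qquad \Phi_{IJ}(0,-\mathbf 1_{J'})=\kappa(I,J').$$
Summing over members of $\mathcal L$, set
$$\alpha'=\alpha-\sum_{I'\subseteq I}w_{I'J}\mathbf 1_{I'},\qquad \beta'=\beta+\sum_{J'\subsetneq J}w_{IJ'}\mathbf 1_{J'}.$$

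In both cases we obtain
$$\Phi_{IJ}(\alpha,\beta)\le\Phi_{IJ}(\alpha',\beta')+\sum_{(I',J')\text{ spanning}}w_{I'J'}\,\kappa(I',J'),\tag{4}$$
and $(\alpha',\beta')$ satisfies (2) with only the non-spanning boxes in the sum.

**Passing to the children.** If $I$ or $J$ is a singleton, there are no non-spanning boxes. Then $\alpha'_p\le\beta'_q$ for all $p$ and $q$. For each $\tau$, one argument of $\kappa$ is therefore empty, so $\Phi_{IJ}(\alpha',\beta')=0$ and (4) gives (3).

Otherwise, let $I_i$ and $J_j$ be the children of $I$ and $J$. The two sets in each pair $(I_i,J_j)$ are equal or disjoint. Every non-spanning box lies inside exactly one such pair, so the restrictions of $\alpha'$ and $\beta'$ satisfy (2) for each pair. Integrating (1) gives
$$\Phi_{IJ}(\alpha',\beta')\le\sum_{i,j}\Phi_{I_iJ_j}\big(\alpha'|_{I_i},\beta'|_{J_j}\big).$$
The induction hypothesis and (4) now give (3). $\square$

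## 5 A Polynomial-Time Algorithm for Sparse Boundaries

We prove the following statement and deduce Theorem 1.1 from it.

**Theorem 5.1.** *Let $\mathcal L$ be a given laminar family on $V$. Suppose that $f$ has a minimizer $S^*$ such that $S^*$ and $V\setminus S^*$ are each a disjoint union of at most $k$ members of $\mathcal L$. Then Algorithm 2 finds an $\epsilon$-approximate minimizer in depth $O(k^6\log n\log M)$, with $O(n^3)$ queries per round and running time $\mathrm{poly}(n,\log M)$.*

We may assume that $k\le n$.

### 5.1 The Box Polytope

Add two elements $s$ and $t$, and let $U=V\cup\{s,t\}$. In this section a box is a disjoint pair $(I,J)$ with $I\in\mathcal L\cup\{\{s\}\}$ and $J\in\mathcal L\cup\{\{t\}\}$. There are $O(n^2)$ boxes. We say that $S\subseteq V$ fits a box if $S\cup\{s\}$ does. Every set fits $a_0=(\{s\},\{t\})$.

Add $\{s\}$ to the blocks of $S^*$ and $\{t\}$ to the blocks of $V\setminus S^*$. Let $\mathcal B^*$ consist of all pairs of one block of the first kind and one of the second. Then $a_0\in\mathcal B^*$ and $|\mathcal B^*|\le K:=(k+1)^2$.

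For a set $\mathcal A$ of boxes, introduce variables $w_a\ge0$ for $a\in\mathcal A$ and a slack variable $w_\circ\ge0$. For $p,q\in U$, define the linear forms
$$z_{pq}(w)=\sum_{\substack{a=(I,J)\in\mathcal A\\ p\in I,\ q\in J}}w_a,\qquad x_p(w)=z_{pt}(w).$$
The polytope $P(\mathcal A)$ is given by
$$w_\circ+\sum_{a\in\mathcal A}w_a=K,\qquad x_s=1,\qquad z_{pq}-z_{qp}=x_p-x_q\quad\text{for all }p,q\in U.$$
On this polytope $x_t=0$, $x_q\ge0$, and $1-x_q=z_{sq}\ge0$. We also write $x(w)$ for the restriction to $V$, which lies in $[0,1]^V$.

For $a=(I,J)$, let $P(\mathcal A,a)$ be obtained by adding the equations $x_p=1$ for $p\in I$ and $x_q=0$ for $q\in J$.

**Lemma 5.2.** *The following hold.*

1. *If $\mathcal B^*\subseteq\mathcal A$, there is an integer vector $w^*$ with $x(w^*)=\mathbf 1_{S^*}$ that lies in $P(\mathcal A,a)$ for every $a\in\mathcal B^*$.*
2. *If every box in $\mathcal A$ is fitted by a set of value at most $f^*+\Lambda$, where $\Lambda\ge0$, then $\hat f(x(w))\le f^*+K\Lambda$ for all $w\in P(\mathcal A)$.*

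*Proof.* For the first part, give weight one to each box of $\mathcal B^*$ and the remaining weight to $w_\circ$. Then $z_{pq}=1$ if $p\in S^*\cup\{s\}$ and $q\notin S^*\cup\{s\}$, and $z_{pq}=0$ otherwise. All the equations follow.

For the second part, take $y\in B(f)$ with $y^-(V)=-f^*$. For $Z\subseteq U$ and $S=Z\cap V$, define
$$F(Z)=f(S)-y(S)+\mathbf 1[t\notin Z]\,y^+(S)+\mathbf 1[s\in Z]\,y^-(V\setminus S).$$
The last two terms are directed cut functions. Hence $F$ is nonnegative and submodular, and $F(\emptyset)=F(U)=0$. Moreover,
$$F(S\cup\{s\})=f(S)+y^-(V)=f(S)-f^*.$$
It follows that $\kappa(I,J)\le\Lambda$ for every $(I,J)\in\mathcal A$. It also follows that the extension $\hat F$ at $(x_p(w))_{p\in U}$ equals $\hat f(x(w))-f^*$.

Since $x_p-x_q\le z_{pq}$, we can apply Lemma 4.2 to the laminar family $\mathcal L\cup\{U,\{s\},\{t\}\}$. This gives $\hat f(x(w))-f^*\le\Lambda\sum_aw_a\le K\Lambda$. $\square$

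### 5.2 Follow-the-Regularized-Leader with Truncated Slacks

Let $P=\{w\in\mathbb R^\nu_{\ge0}:Cw=c\}$ be a nonempty polytope on which $\|w\|_1=K$. Let $h$ be a convex function on $P$. Assume that a query at $w\in P$ returns a linear function $\ell$ with $\ell\le h$ on $P$ and $\ell(w)=h(w)$.

Linear programming duality gives a vector $r\ge0$ such that
$$r\cdot w=\max_P\ell-\ell(w)\qquad\text{for all }w\in P.\tag{5}$$
Indeed, identify $\ell$ with its coefficient vector and take $r=C^\top\xi-\ell$, where $\xi$ is an optimal dual solution.

Let $H(w)=-\sum_aw_a\ln(w_a/K)$. On $P$ its values lie in $[0,K\ln\nu]$.

> **Algorithm 1: TruncatedFTRL$(P,h,R,\gamma)$**, for $R>0$ and $0<\gamma<1$.
>
> Set $\eta=\gamma/4$ and $G_0=0$. For $i=0,\dots,\lfloor8K\ln\nu/\gamma^2\rfloor$:
>
> 1. Find $w_i\in P$ that maximizes $\psi_i(w)=\eta\,G_i\cdot w+H(w)$ to additive error $\gamma^2/(32K)$.
> 2. Query $h$ at $w_i$, obtaining $\ell_i$, and compute a vector $r_i\ge0$ satisfying (5).
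> 3. Set $u_i=\min(r_i/R,1)$ coordinatewise, and $G_{i+1}=G_i+u_i$.

**Lemma 5.3.** *Suppose that $w^*\in P$ is an integer vector and $h\le h(w^*)+R$ on $P$. Then some iterate of Algorithm 1 satisfies $h(w_i)\le h(w^*)+\gamma R$.*

*Proof.* Suppose that no iterate does. Let $\theta_i=r_i\cdot w_i/R$. By (5) and the upper bound on $h$,
$$0\le\theta_i=\frac{\max_P\ell_i-h(w_i)}R\le1-\gamma,\qquad \frac{r_i\cdot w^*}R\ge\frac{\max_P\ell_i-h(w^*)}R\ge\theta_i+\gamma .$$
Every nonzero coordinate of $w^*$ is at least one. If one of these coordinates is truncated, then $u_i\cdot w^*\ge1$. Otherwise $u_i\cdot w^*=r_i\cdot w^*/R$. In both cases,
$$u_i\cdot w^*\ge\theta_i+\gamma.\tag{6}$$

Let $\bar w_i$ maximize $\psi_i$ exactly, with value $\Psi_i$. Ignore the coordinates that vanish on all of $P$. The remaining coordinates of $\bar w_i$ are positive, because entropy has infinite slope at zero. First-order optimality gives, for $w\in P$,
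$$\psi_i(w)\le\Psi_i-D(w\|\bar w_i),\qquad D(w\|\bar w)=\sum_a\Big(w_a\ln\frac{w_a}{\bar w_a}-w_a+\bar w_a\Big).\tag{7}$$
Pinsker's inequality states that $D(w\|\bar w_i)\ge\|w-\bar w_i\|_1^2/(2K)$. With the accuracy in Step 1, this gives $\|w_i-\bar w_i\|_1\le\gamma/4$. Hence
$$u_i\cdot\bar w_i\le\theta_i+\gamma/4\le1.\tag{8}$$

By (7), and by maximizing each coordinate separately,
$$\begin{aligned}\Psi_{i+1}-\Psi_i&\le\max_{w\ge0}\big(\eta\,u_i\cdot w-D(w\|\bar w_i)\big)\\&=\sum_a\bar w_{i,a}\big(e^{\eta u_{i,a}}-1\big)\le(\eta+\eta^2)\,u_i\cdot\bar w_i .\end{aligned}$$
Consider the potential $\Gamma_i=\Psi_i-\psi_i(w^*)$. It is nonnegative, and $\Gamma_0\le K\ln\nu$. By (6) and (8),
$$\Gamma_{i+1}-\Gamma_i\le\eta^2-\tfrac34\eta\gamma=-\gamma^2/8 .$$
The algorithm runs for more than $8K\ln\nu/\gamma^2$ iterations, a contradiction. $\square$

**Implementation.** Let $\delta=\gamma^2/(32K)$. On $[0,K]$, the function $-z\ln(z/K)$ is approximated within $\delta/(2\nu)$ by the minimum of $\mathrm{poly}(\nu,K,1/\gamma)$ rational affine functions. One can take rounded tangents on a fine grid. With this replacement, Step 1 is a linear program of polynomial size. So is the computation of $r_i$.

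### 5.3 Putting It All Together: Proof of Theorem 1.1

For $h(w)=\hat f(x(w))$, the query at $w_i$ is answered by $\ell_i(w)=g_{x(w_i)}\cdot x(w)$. This takes one round of $n$ evaluations.

> **Algorithm 2: Improving the witnesses.**
>
> Query $S_a=I\cap V$ for every box $a=(I,J)$. In the same round compute
> $$L=\sum_{p\in V}\Big(\max\{f(\{p\}),0\}+\max\{f(V\setminus\{p\})-f(V),0\}\Big).$$
> While $L>\epsilon$:
>
> 1. Set $\mathcal A=\{a:f(S_a)\le f(S_{a_0})+L\}$.
> 2. In parallel, for each $a\in\mathcal A$ with $P(\mathcal A,a)\ne\emptyset$, run Algorithm 1 on $P(\mathcal A,a)$ with $h(w)=\hat f(x(w))$, $R=2KL$, and $\gamma=1/(4K)$.
> 3. For each such $a$, replace $S_a$ by the best of $S_a$ and the threshold sets of the points $x(w_i)$ in its run.
> 4. Set $L\leftarrow L/2$.
>
> Return $S_{a_0}$.

*Proof of Theorem 5.1.* The set $S_a$ always fits $a$. We show that at the start of every iteration, and at termination,
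$$f(S_a)\le f^*+L\qquad\text{for all }a\in\mathcal B^*.\tag{9}$$

Submodularity gives, for every $S$,
$$\sum_{p\in S}\big(f(V)-f(V\setminus\{p\})\big)\le f(S)\le\sum_{p\in S}f(\{p\}).$$
Thus the initial $L$ is at least $\max f-f^*$, and (9) holds at the start. The initial $L$ is also at most $3n|f|$.

Assume (9). Since $f^*\le f(S_{a_0})\le f^*+L$, we have $\mathcal B^*\subseteq\mathcal A$, and $f(S_a)\le f^*+2L$ for every $a\in\mathcal A$. By Lemma 5.2, the hypotheses of Lemma 5.3 hold on $P(\mathcal A,a)$ for each $a\in\mathcal B^*$, with $h(w^*)=f^*$.

The run for such a box therefore reaches a point with $h\le f^*+\gamma R=f^*+L/2$. The best threshold set of this point fits $a$ and has value at most $f^*+L/2$. This restores (9). At termination, (9) for $a_0$ shows that the output is an $\epsilon$-approximate minimizer.

There are $O(\log M)$ iterations, each of depth $O(K^3\log n)=O(k^6\log n)$. A round makes $n$ queries for each of $O(n^2)$ boxes. The remaining work consists of polynomially many linear programs of polynomial size. $\square$

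*Proof of Theorem 1.1.* Order $V$ as in Claim 3.1. Let $\mathcal L$ consist of the intervals obtained by repeatedly halving this ordering. They form a binary tree of depth $d=\lceil\log_2n\rceil$.

An interval that meets both $S^*$ and its complement contains a breakpoint. There are at most $2k$ such intervals on each level, and at most $2kd$ in total. Stop the halving at every interval that does not meet both sides. This partitions $V$ into at most $2kd+1$ members of $\mathcal L$, each contained in $S^*$ or disjoint from it. Apply Theorem 5.1 with $2kd+1$ in place of $k$. $\square$

## 6 An Exact Algorithm for Covered Sets

We now prove Theorem 1.2. Let $N=|\mathcal D|$ and $\lambda=\ln(2k^2)$. We may assume that $k\le n$, since an irredundant union has at most $n$ terms.

In this section a box is a pair of disjoint members of $\mathcal D$. For each $T\in\mathcal F$, fix representations
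$$T=I_1\cup\dots\cup I_u,\qquad V\setminus T=J_1\cup\dots\cup J_v,$$
where $1\le u,v\le k$ and neither list has repetitions. Let $\mathcal B(T)$ be the set of boxes $(I_i,J_j)$, so that $|\mathcal B(T)|\le k^2$.

### 6.1 Representative Samples

A *test* is a condition on $T$ of the form "$a\in\mathcal B(T)$ and $g(T)\ge b$", where $a$ is a box, $g\in\mathbb R^V$, and $b\in\mathbb R$. Let $\mathcal S\subseteq\mathcal F$ be nonempty. A sequence of members of $\mathcal S$ is *representative* if, for every test, the fraction of its terms that pass differs from the fraction of $\mathcal S$ that passes by at most $1/(4\lambda N^2)$.

**Claim 6.1.** *Every nonempty $\mathcal S\subseteq\mathcal F$ has a representative sequence of length $m=O(\lambda^2N^4n^2)$.*

*Proof.* This is the standard uniform convergence argument [VC71]. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By Sauer's lemma, tests therefore define at most $N^2(|\mathcal S|+1)^{n+1}=2^{O(n^2)}$ different subsets of $\mathcal S$. By Hoeffding's inequality and a union bound, $m$ independent uniform samples are representative with positive probability. $\square$

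Such a sequence can be found by exhaustive search, without querying $f$.

### 6.2 Eliminating Candidates

> **Algorithm 3: Elimination.**
>
> Set $\mathcal S=\mathcal F$. While $\mathcal S\ne\emptyset$:
>
> 1. Query a representative sequence $T_1,\dots,T_m$ for $\mathcal S$, and sort it by increasing value. For each box $a$, let $T_{a,1},\dots,T_{a,n_a}$ be the subsequence of terms $T$ with $a\in\mathcal B(T)$.
> 2. For every $a$ and $1\le j\le n_a$, compute $g_{a,j}=g_{x_{a,j}}$ at the point $x_{a,j}=\frac1j\sum_{i\le j}\mathbf 1_{T_{a,i}}$. For $n_a\ge1$, let $S_a$ be the best threshold set of these points.
> 3. For every term $T$ of the sequence, query the by-products of Lemma 4.1 for the witnesses $(S_a)_{a\in\mathcal B(T)}$.
> 4. Let $b$ be the least value seen so far. Remove from $\mathcal S$ every $T$ such that $g_{a,j}(T)\ge b$ for some $a$ and $j$.
>
> Return a queried set of least value.

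For $a=(I,J)$, each $x_{a,j}$ equals one on $I$ and zero on $J$. Thus $S_a$ fits $a$, as Step 3 requires.

**Lemma 6.2.** *Each iteration removes at least a $1/(4\lambda k^2)$ fraction of $\mathcal S$.*

*Proof.* Consider only boxes with $n_a\ge1$. Put $v_a=f(S_a)-b$, and put $e(T)=f(T)-b$ for sampled $T$. These numbers are nonnegative. By Step 3 and Lemma 4.1, every sampled $T$ satisfies
$$e(T)\le\sum_{a\in\mathcal B(T)}v_a.\tag{10}$$
Define
$$\sigma_a=\max_{j}\big|\{i\le n_a:g_{a,j}(T_{a,i})\ge b\}\big|.$$

**One box.** Fix $j\le n_a$. Since $g_{a,j}\cdot x_{a,j}=\hat f(x_{a,j})\ge f(S_a)$, we have
$$j\,v_a\le\sum_{i\le j}\big(g_{a,j}(T_{a,i})-b\big)\le\sigma_a\,e(T_{a,j}).\tag{11}$$
For the second inequality, at most $\sigma_a$ summands are nonnegative. Each summand is at most $e(T_{a,i})\le e(T_{a,j})$, because $g_{a,j}\in B(f)$ and the sequence is sorted.

If $e(T_{a,j})=0$, all summands are nonpositive and their sum is nonnegative. They are then all zero, so $\sigma_a\ge j$.

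**One candidate.** Fix a term $T$ of the sample. For $a\in\mathcal B(T)$, let $j(a)$ be its position in the subsequence for $a$. We claim that
$$\sum_{a\in\mathcal B(T)}\min\{1,\sigma_a/j(a)\}\ge1.\tag{12}$$
This is immediate if some $\sigma_a\ge j(a)$. Otherwise $e(T)>0$ by the preceding paragraph. Then (11) and (10) give
$$\sum_{a\in\mathcal B(T)}\frac{\sigma_a}{j(a)}\ge\sum_{a\in\mathcal B(T)}\frac{v_a}{e(T)}\ge1 .$$

**All candidates.** For an integer $1\le\sigma\le n_a$, the inequality $\ln z\le z-1$ at $z=n_a/(2k^2\sigma)$ gives
$$\sum_{j=1}^{n_a}\min\{1,\sigma/j\}\le\sigma+\sigma\ln\frac{n_a}\sigma\le\lambda\sigma+\frac{n_a}{2k^2}.$$
The final bound also holds for $\sigma=0$. Sum (12) over the $m$ terms and use $\sum_an_a\le k^2m$. This yields $m\le\lambda\sum_a\sigma_a+m/2$, or
$$\sum_a\frac{\sigma_a}m\ge\frac1{2\lambda}.$$

For each box, choose a vector $g_a$ among the $g_{a,j}$ that attains $\sigma_a$. The sample is representative for all tests, including those chosen after seeing it. Hence the fraction of $T\in\mathcal S$ with $a\in\mathcal B(T)$ and $g_a(T)\ge b$ is at least $\sigma_a/m-1/(4\lambda N^2)$.

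There are at most $N^2$ boxes, so these fractions sum to at least $1/(4\lambda)$. Each set is counted at most $k^2$ times, and every counted set is removed. $\square$

### 6.3 Putting It All Together

*Proof of Theorem 1.2.* A set $T$ is removed only when $f(T)\ge g_{a,j}(T)\ge b$, where $b$ is the value of a queried set. The output is therefore at least as good as every member of $\mathcal F$.

By Lemma 6.2, there are at most $4\lambda k^2\ln|\mathcal F|+1$ iterations. Each has three rounds, with at most $m$, $k^2mn$, and $k^2m$ queries respectively. Since $k\le n$, these numbers are polynomial in $n$ and $N$. $\square$

## 7 Applications

*Proof of Corollary 1.3.* For the first family, use the ordering of Claim 3.1, and let $\mathcal D$ consist of its intervals and $\emptyset$. A set with at most $2k$ breakpoints is $(k+1)$-covered, and there are at most $2n^{2k}$ such sets. Apply Theorem 1.2.

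For the second family, take a path that lists the elements of the given set first. Changing the membership of one element adds at most two breakpoints. Every set in the family thus has boundary at most $2k+1$ in this path, so both the first case and Theorem 1.1 apply.

For the third family, let $\mathcal D$ consist of the intersections of $V$ with closed triangles. Halfplanes define $O(n^2)$ subsets of $V$, so $|\mathcal D|=O(n^6)$. The polygon can be triangulated with $O(k)$ triangles. So can the region between it and a large triangle enclosing both it and $V$. No point of $V$ lies on the polygon's perimeter, so $V\cap Q$ is $O(k)$-covered. The family therefore has $n^{O(k)}$ members, and Theorem 1.2 applies. $\square$

An array $A:\{0,\dots,m-1\}^d\to\mathbb R$ is *Monge* if $A(i\wedge j)+A(i\vee j)\le A(i)+A(j)$ for all $i$ and $j$, with minimum and maximum taken coordinatewise. Write $|A|=\max_i|A(i)|$.

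**Corollary 7.1.** *Let $d,m\ge2$. With $\mathrm{poly}(d,m)$ entry queries per round and unrestricted computation, a smallest entry of a Monge array can be found in depth $O(d^3\log d\log m)$. An entry within $\epsilon$ of the smallest can be found in polynomial time and depth $O(d^6\log^7(dm)\log(2+dm|A|/\epsilon))$.*

*Proof.* We use the standard extension from a ring family to all sets, as in [S00]. Let $V=\{1,\dots,d\}\times\{1,\dots,m-1\}$, and identify an index $i$ with $T(i)=\{(c,j):j\le i_c\}$. For $S\subseteq V$, let $i(S)$ be the least index with $S\subseteq T(i(S))$.

By the Monge inequality, the increment of $A$ at a given step in one coordinate is smallest when all other coordinates are maximal. One round of at most $dm$ queries therefore finds a number $0\le C\le2|A|$ for which $A(i)+C|T(i)|$ is nondecreasing. Define
$$f(S)=A(i(S))-A(0)+C\big(|T(i(S))|-|S|\big).$$
We have $i(S\cup S')=i(S)\vee i(S')$ and $i(S\cap S')\le i(S)\wedge i(S')$. Together with monotonicity, these show that $f$ is submodular. Each evaluation of $f$ uses one entry, and $|f|=O(dm|A|)$.

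Moreover, $f(S)\ge A(i(S))-A(0)$, with equality for $S=T(i)$. Thus some $T(i)$ minimizes $f$, and any output $S$ gives an index $i(S)$ with no larger error.

The $m^d$ sets $T(i)$ are $d$-covered by the prefixes and suffixes of the $d$ chains. They also have boundary at most $2d$ in the path obtained by concatenating the chains. Apply Theorems 1.2 and 1.1 respectively. $\square$

## References

- **[AKMSV21]** K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. ICML 2021.
- **[ALS20]** B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA 2020.
- **[AP88]** A. Aggarwal, J. Park. Notes on searching in multidimensional monotone arrays. FOCS 1988.
- **[CCK21]** D. Chakrabarty, Y. Chen, S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. FOCS 2021.
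- **[CGJS22]** D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. FOCS 2022.
- **[CGJS23]** D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. arXiv:2309.04643.
- **[CLSW17]** D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC 2017.
- **[DDSSS13]** N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. arXiv:1304.4948.
- **[E70]** J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- **[GJS23]** A. Graur, H. Jiang, A. Sidford. Sparse submodular function minimization. arXiv:2309.16632.
- **[J22]** H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 2022.
- **[L83]** L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
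- **[LSW15]** Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015.
- **[S00]** A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 2000.
- **[SO22]** S. Sakaue, T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. arXiv:2205.09961.
- **[VC71]** V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
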